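# Asymptotics for Fixed Transaction Costs with Redundant Securities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with constant relative risk aversion pays a small fixed fee $\lambda$ per trade in a Brownian market with constant interest rate and market price of risk. She trades stocks and finitely many further securities with analytic risk exposures, which may be redundant. We show that her utility loss is at least of order $\lambda^{m/(m+1)}$, where $m<\infty$ is the order to which buy-and-hold positions match the frictionless optimum at a generic state. Under an integrability condition this order is exact, and we determine the leading coefficient and almost optimal policies. The condition holds in lognormal markets, and for a stock with calls that expire together after the horizon.

## 1 Introduction

In frictionless portfolio theory, a security that can be replicated is of no use to investors. A fee on each trade changes this. A buy-and-hold position in options or leveraged funds adjusts its own risk exposure as prices move, and thereby saves trades. This paper determines how much can be saved when the fee is small and fixed.

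Without redundant securities, small fixed costs are well understood. Formal expansions go back to Atkinson and Wilmott [3], Korn [16], and Lo, Mamaysky, and Wang [17]. Altarovici, Muhle-Karbe, and Soner [1] proved that a fee $\lambda$ lowers the value of Merton's consumption problem by an explicit multiple of $\lambda^{1/2}$. The multiple is determined by the "portfolio gamma", and it is almost optimal to return to the Merton portfolio on leaving an ellipsoid. Their theorem requires both the covariance matrix and the gamma to be invertible. The same square-root scaling governs the quadratic tracking problems of Cai, Rosenbaum, and Tankov [7], and the optimal discretization results of Fukasawa [9] and Gobet and Landon [10]. Altarovici, Reppen, and Soner [2] study the dynamic programming equation for general utilities, again with invertible covariance. In all of this work, the holdings to be tracked are given, and so is their gamma.

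With redundant securities, the investor chooses her gamma and may be able to remove it. This is the idea of delta–gamma hedging, whose error on deterministic time grids was analyzed by Brodén and Wiktorsson [6] and by Gobet and Makhlouf [11]. Haugh and Lo [13] approximate dynamic policies by static option portfolios. For proportional costs, Goodman and Ostrov [12] argue formally that one option reduces the loss substantially, and Kallsen and Muhle-Karbe [14] discuss static option hedges. We know of no earlier result that identifies the optimal loss from fixed costs in such markets.

The present study shows that the square-root law is the first of an infinite sequence of laws. We attach to the market an integer $m$, its *matching order*. No strategy has a loss of smaller order than $\lambda^{m/(m+1)}$. Under an integrability condition this order is attained, and the exact coefficient is given by an optimal stopping problem for polynomials of Brownian motion. Any number of risk factors is allowed, with either infinite-horizon consumption or terminal wealth as the objective. Three consequences stand out.

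First, we settle the model of [1] for every arbitrage-free covariance structure with a nonzero risk premium. The loss is of order $\lambda^{2/3}$ if some frictionless optimizer is gamma-neutral, and of order $\lambda^{1/2}$ otherwise. The almost optimal policy needs no switch to an unknown optimizer at low wealth, as it does in [1].

Second, consider terminal wealth in the Black–Scholes model, with a Merton proportion other than $0$ or $1$. If $n$ calls with distinct strikes and a common maturity beyond the horizon are available, the loss is of order $\lambda^{(n+1)/(n+2)}$. Its coefficient is explicit up to one universal number for each $n$. Thus every additional strike improves the order.

Third, this improvement stops for an investor who consumes. No finite family of analytic securities without dividends brings her loss below order $\lambda^{2/3}$. With suitable dividend-paying securities, every exponent $m/(m+1)$ occurs.

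The proofs do not use the viscosity approach of [1], because the corrector equation is now degenerate and we have no formula for its solution. We estimate the loss one trading cycle at a time. The main difficulty is that the investor may take offsetting positions that explode as $\lambda\to0$, so that Taylor coefficients of high order can matter at the leading order. All such positions are captured by the span of the leading Taylor terms of traded portfolios. This is a parabolic version of the "least space" of de Boor and Ron [5] from multivariate interpolation. Throughout, securities trade at their frictionless prices, and the fixed fee is the only friction.

Section 2 contains the model, the results, and their implications. Section 3 explains the scalings informally, and Section 4 proves the main theorems. The explicit cases are computed in the Appendix. For $q=(s,x)\in\mathbb R\times\mathbb R^k$, we write $\|q\|=\max\{|s|^{1/2},|x|\}$. Constants $C$ may change from line to line.

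## 2 Model and Main Results

### 2.1 Market, Trading Strategies, and Wealth Dynamics

Let $W$ be a $k$-dimensional Brownian motion on Wiener space, with its augmented filtration. The safe rate $r>0$ and the market price of risk $\theta\in\mathbb R^k\setminus\{0\}$ are constant. For a finite horizon $T$, fix $T'>T$ and put $\mathcal D=[0,T']\times\mathbb R^k$. For $T=\infty$, put $\mathcal D=[0,\infty)\times\mathbb R^k$.

There are $d$ risky securities. Including dividends and net of financing, one unit of the $i$-th earns
$$f^i(t,W_t)\cdot(dW_t+\theta\,dt).$$
We call $f^i:\mathcal D\to\mathbb R^k$ its *exposure*. A security with price $S(t,W_t)$ has exposure $\nabla_wS$. It is *lognormal*, with volatility $\sigma\in\mathbb R^k$ and dividend yield $\delta$, if
$$S(t,w)=S_0\exp\big(\sigma\cdot w+(r-\delta+\sigma\cdot\theta-|\sigma|^2/2)t\big).$$
We assume throughout:

**(A1)** The exposures are real-analytic on a neighborhood of $\mathcal D$.

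**(A2)** The vector $\theta$ is a linear combination of the volatilities of lognormal securities in the market.

Write $f_\varphi=\sum_i\varphi^if^i$ and $\mathcal V=\{f_\varphi:\varphi\in\mathbb R^d\}$.

A strategy consists of a consumption rate $c\ge0$ and adapted, right-continuous holdings $\varphi$. The holdings change only at stopping times $0\le\tau_0<\tau_1<\cdots$ with no finite accumulation point. Each trade costs $\lambda>0$, however many securities it involves. Total wealth follows
$$Z_t=z+\int_0^t(rZ_s-c_s)\,ds+\int_0^tf_{\varphi_s}(s,W_s)\cdot(dW_s+\theta\,ds)-\lambda\,\#\{n:\tau_n\le t\},\tag{2.1}$$
where $z>0$. The strategy is *admissible* if $Z\ge0$.

### 2.2 Preferences

Let $U(c)=c^{1-\gamma}/(1-\gamma)$ for $0<\gamma\ne1$, and $U=\log$ for $\gamma=1$. Put
$$\pi=\frac\theta\gamma,\qquad \bar c=\frac1\gamma\Big(\beta-(1-\gamma)\Big(r+\frac{|\theta|^2}{2\gamma}\Big)\Big).$$
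We treat two objectives $J$ at once.

**(C)** *Consumption.* Here $T=\infty$ and $J=\mathbb E\int_0^\infty e^{-\beta t}U(c_t)\,dt$. We assume $\beta>0$ and $\bar c>0$, and put $v_0=\bar c^{-\gamma}$.

**(T)** *Terminal wealth.* Here $T<\infty$, $c=0$, and $J=\mathbb E\,U(Z_T)$. We define $\beta$ by $\bar c=0$, and put $v_0=e^{\beta T}$.

An expectation with infinite negative part is read as $-\infty$. Let $v^\lambda(z,\varphi_{0-})$ be the supremum of $J$ over admissible strategies with initial holdings $\varphi_{0-}$.

### 2.3 Main Results

We first recall the frictionless solution [15, Chapter 3]. Its value function $V(t,z)$, discounted to time zero, satisfies $V_z(t,z)=v_0e^{-\beta t}z^{-\gamma}$. Write $v(z)=V(0,z)$. The optimal wealth is $Z^0_t=zG(t,W_t)$, where
$$G(s,x)=\exp\big(\pi\cdot x+(r-\bar c+\pi\cdot\theta-|\pi|^2/2)s\big).$$
The optimal consumption is $\bar cZ^0$, and the optimal exposure is $\pi Z^0$. For real $\beta'$ and $b$, we have $\mathbb E[e^{-\beta't}(Z_t^0)^b]=z^be^{-\omega(\beta',b)t}$ with
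$$\omega(\beta',b)=\beta'-b(r-\bar c+\pi\cdot\theta)-\tfrac12b(b-1)|\pi|^2 .$$
In particular, for every real $a$,
$$\omega_a:=\omega(\beta,1-\gamma-a)=(1-a)\bar c+ar+\tfrac12a(1-a)|\pi|^2.\tag{2.2}$$

Put $g=\pi G$. If $g\in\mathcal V$, one trade implements the frictionless optimum and the loss is $O(\lambda)$. We exclude this trivial case:

**(A3)** $g\notin\mathcal V$.

For $p=(t,w)\in\mathcal D$, define
$$\mathcal V_p=\{f(p+\cdot):f\in\mathcal V\},\qquad \mathcal V_p^+=\mathcal V_p+\mathbb Rg,\qquad \mathcal A_p=\mathcal V_p-g .$$
The elements of $\mathcal A_p$ are the exposure errors, per unit of wealth, of positions set up at $p$ and then left alone.

Give the monomial $s^jx^\iota$ the degree $2j+|\iota|$. The *order* of a nonzero analytic function $F$ is the lowest degree in its Taylor series at $0$. Its *leading part* $F_\downarrow$ is the sum of the terms of that degree. The zero function has infinite order.

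**Definition 2.1 (Matching Order).** An interior point $p$ of $\mathcal D$ is *regular* if, for each $j$, the subspaces of $\mathcal V_p$ and of $\mathcal V_p^+$ formed by the functions of order at least $j$ both have minimal dimension among interior points. The set of regular points is $\mathcal R$. The *matching order* $m$ is the largest order of an element of $\mathcal A_p$, for $p\in\mathcal R$. We put
$$a=\frac m{m+1}.$$

Lemma 4.1 shows that almost every point is regular, and that $m$ is a positive integer independent of $p\in\mathcal R$.

**Definition 2.2 (Corrector Problem).** For $p\in\mathcal R$, take $F^*\in\mathcal A_p$ of order $m$ and set
$$\mathcal A_p^0=F^*_\downarrow+\operatorname{span}\{F_\downarrow:F\in\mathcal V_p\setminus\{0\}\}.$$
This affine space of polynomials does not depend on the choice of $F^*$. For stopping times with $0<\mathbb E\tau<\infty$, let
$$\mathcal C(P,\tau)=\frac{1+\frac\gamma2\mathbb E\int_0^\tau|P(s,W_s)|^2ds}{\mathbb E\tau},\qquad \kappa(p)=\inf_{P\in\mathcal A^0_p}\ \inf_\tau\ \mathcal C(P,\tau).\tag{2.3}$$
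Set $\kappa=0$ outside $\mathcal R$.

To attain the optimal rate, we need some control near irregular points and at infinity. It is expressed through a maximal function of the kind studied in [8]:
$$\mathcal E(p,h)=\inf_{F\in\mathcal A_p}\ \sup_{\|q\|\le h,\ p+q\in\mathcal D}|F(q)|,\qquad \Lambda(p)=\sup_{0<h\le1}h^{-m}\mathcal E(p,h).$$

**Assumption 2.3.** In problem (C), $\Lambda$ is bounded. In problem (T), $\mathbb E\int_0^{T'}\Lambda(t,W_t)^\alpha dt<\infty$ for some $\alpha>2/(m+1)$.

**Theorem 2.4 (Expansion of the Value Function).** *Assume (A1)–(A3), and define*
$$u(z)=v_0\,\mathbb E\int_0^Te^{-\beta t}(Z_t^0)^{1-\gamma-a}\,\kappa(t,W_t)\,dt.\tag{2.4}$$
*Then $u(z)\in(0,\infty]$ and*
$$\liminf_{\lambda\to0}\ \lambda^{-a}\big(v(z)-v^\lambda(z,\varphi_{0-})\big)\ge u(z).\tag{2.5}$$
*If Assumption 2.3 also holds, then $u(z)<\infty$ and*
$$v^\lambda(z,\varphi_{0-})=v(z)-\lambda^{m/(m+1)}u(z)+o\big(\lambda^{m/(m+1)}\big).\tag{2.6}$$
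*Both statements are uniform in the initial holdings.*

The expansion is attained by policies of the following form. At a trade in state $p$, put $h=(\lambda/Z)^{1/(2m+2)}$ and take a near-minimizer $(P,\tau)$ of (2.3). Buy a position whose exposure error is approximately $h^mP(s/h^2,x/h)$. Hold it for the rescaled time $h^2\tau$, consuming at the rate $\bar cZ$. Section 4.4 gives the precise definition, including the rules near irregular points and at low wealth.

**Theorem 2.5 (Almost Optimal Policy).** *Assume (A1)–(A3) and Assumption 2.3. For every $u'>u(z)$, the parameters of the policy in Section 4.4 can be chosen so that, for all small $\lambda$, it is admissible and*
$$J\ge v(z)-u'\lambda^{a}.$$

**Remark 2.6.** This policy keeps $Z\ge\lambda$ as long as it holds risky securities. The results therefore also apply under the stricter solvency rule of [1]. If the fee is instead charged for each security traded, the value lies between $v^{d\lambda}$ and $v^\lambda$, so the exponent in (2.6) is unchanged.

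### 2.4 Interpretations and Implications

The following statements are proved in the Appendix. Assumptions (A1)–(A3) remain in force.

#### Lognormal Markets

**Corollary 2.7.** *Suppose all securities are lognormal, with volatilities $\sigma^1,\dots,\sigma^d$. Then Assumption 2.3 holds, $\kappa$ is constant on $\mathcal R$, and (2.6) holds with*
$$u(z)=\kappa\,v_0\,\frac{1-e^{-\omega_aT}}{\omega_a}\,z^{1-\gamma-a}.$$

*(i) In problem (C) without dividends, $m=2$ if there are weights $y_i$ with*
$$\sum_iy_i\sigma^i=\pi,\qquad\sum_iy_i\sigma^i(\sigma^i)^\top=\pi\pi^\top.\tag{2.7}$$
*Otherwise, $m=1$.*

*(ii) In problem (T) without dividends, $m$ is the largest $j$ for which some weights satisfy $\sum_iy_iQ(\sigma^i)=Q(\pi)$ for all polynomials $Q$ on $\mathbb R^k$ of degree at most $j$ with $Q(0)=0$. For $d\ge k$ and Lebesgue-almost all volatilities,*
$$m=\max\Big\{j:\tbinom{k+j}{k}\le d+1\Big\}.$$

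*(iii) In problem (C) with $k=1$, for almost all volatilities and dividend yields,*
$$m=\max\{j:\lfloor(j+1)^2/4\rfloor\le d\}.$$

The relative certainty equivalent loss is thus proportional to $(\lambda/z)^{m/(m+1)}$ at the leading order. For example, (2.7) is always solvable for a stock together with a leveraged fund on that stock.

#### Portfolio Gammas and Ellipsoids

For a nonzero $k\times k$ matrix $\Gamma$ with singular values $\Gamma_1,\dots,\Gamma_k$, let $\mathfrak r(\Gamma)$ be the unique positive solution of
$$(k+4)\,\mathfrak r=\sum_{i=1}^k\sqrt{\mathfrak r^2+8\gamma\Gamma_i^2}.\tag{2.8}$$

**Proposition 2.8.** *Suppose that $m=1$, $p\in\mathcal R$, and no nonzero element of $\mathcal V_p$ has order two or more. Then*
$$\kappa(p)=\inf\{\mathfrak r(D_xF(0)):F\in\mathcal A_p,\ F(0)=0\}.$$

In this case, the investor selects the frictionless optimizer with the cheapest gamma. In the model of [1], with invertible volatility matrix $\sigma$ and Merton proportions $y$, the only choice is $\Gamma=\sigma^\top(\operatorname{diag}[y]-yy^\top)\sigma$. Here it may be singular, provided it is nonzero. For $k=1$, we get $\kappa=\sqrt{\gamma/3}\,\sigma^2|y(1-y)|$, and Corollary 2.7 reproduces the coefficient in [1].

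#### Consumption and Dividends

**Corollary 2.9.** *In problem (C), suppose no security pays dividends. Then $m\le2$, so that*
$$\liminf_{\lambda\to0}\lambda^{-2/3}(v-v^\lambda)>0.$$
*If the securities are $k$ lognormal stocks with linearly independent volatilities and $\pi=\sigma^1$, then $m=2$ and*
$$\kappa=\tfrac32\big(\gamma\bar c^2|\pi|^2/12\big)^{1/3}.$$

Consumption steadily reduces the exposure the investor wants, and a position without dividends cannot follow this decline. The second statement covers a Merton portfolio fully invested in one stock, where the coefficient of $\lambda^{1/2}$ vanishes. The optimal cycle is then deterministic, as in Baumol's inventory model [4]. The investor holds cash during its first half and borrows during its second half.

#### Options

Define the heat polynomials by $\sum_jH_j(s,x)y^j/j!=e^{yx-y^2s/2}$, and put
$$\mathfrak h_m=\inf\Big\{\frac{1+\mathbb E\int_0^\tau P(s,W_s)^2ds}{\mathbb E\tau}:\ P\in H_m+\operatorname{span}\{H_0,\dots,H_{m-1}\},\ 0<\mathbb E\tau<\infty\Big\}.$$
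These numbers depend on $m$ only. We have $\mathfrak h_1=\sqrt{2/3}$, but no closed form for $m\ge2$.

**Corollary 2.10.** *Consider problem (T) with $k=1$. Suppose the market consists of a lognormal stock without dividends, with volatility $\sigma>0$, $\sigma\ne\pi$, and $n\ge0$ European calls with distinct strikes and common maturity $T^*>T$. Then $m=n+1$, Assumption 2.3 holds, and (2.6) holds with*
$$\kappa=\mathfrak h_{n+1}\Big(\frac\gamma2\,\Gamma_{(n)}^2\Big)^{1/(n+2)},\qquad \Gamma_{(n)}=\frac{\pi(\pi-\sigma)}{(n+1)!\,\vartheta^{n/2}}\ \mathbb E\prod_{i=1}^n\big(d_i+(\pi-\sigma)\sqrt\vartheta+X\big).$$
*Here $\vartheta=T^*-t$, $d_i=d_i(t,w)$ is the Black–Scholes "$d_1$" of the $i$-th call, and the expectation is over a standard normal variable $X$.*

Up to sign, $\Gamma_{(0)}$ is the portfolio gamma. With $n$ options, its place is taken by a polynomial of degree $n$ in the log-price.

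## 3 Heuristic Derivation of the Solution

This section is informal and is not used in the proofs.

### 3.1 Identifying the Scalings

As in [1], we balance displacement against fees. Suppose the investor trades whenever $W$ has moved by about $h$. She then trades about $h^{-2}$ times per unit of time. If her position matches the target to order $m$, the exposure error is about $h^m$. Since the displacement loss is quadratic, the total loss rate is about
$$h^{2m}+\frac{\lambda}{Zh^2}.$$
The minimum is at $h\approx(\lambda/Z)^{1/(2m+2)}$ and is of order $(\lambda/Z)^{m/(m+1)}$.

### 3.2 The Corrector Problem

On this scale, the best-matching position has error $h^mF^*_\downarrow$. Adding $h^{m-j}$ units of a portfolio $F$ of order $j$ changes the error by $h^mF_\downarrow$. For $j<m$, this is a small deliberate mismatch. For $j>m$, it is a very large offsetting position. Both act at the leading order, and together with the case $j=m$ they generate $\mathcal A^0_p$. Each trade resets the whole position, so the long-run cost is the cost of one cycle divided by its length, as in Morton and Pliska [18]. This gives (2.3).

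With one factor and $P=H_m+\sum_{j<m}e_jH_j$, the current errors in the Greeks evolve as $de_j=(j+1)e_{j+1}\,dW$, where $e_m=1$. Only $e_0$ is penalized. The analogue of the first corrector equation of [1] thus has $m$ state variables but only one source of noise. For this reason, we work with (2.3) directly.

## 4 Proofs

We first show that the corrector problem is the limit of the rescaled one-cycle problems. We then cut an arbitrary strategy into short pieces to obtain (2.5), and concatenate near-optimal cycles to obtain the reverse bound.

Since (2.1) involves the securities only through $\mathcal V$, we may take $f^1,\dots,f^d$ linearly independent. We also use the following standard fact without comment. Conditionally on the past at a stopping time, the waiting time until a later stopping time is a stopping time of the shifted Brownian motion.

### 4.1 Stability of the Corrector Problem

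Because $G$ is an exponential,
$$\mathcal A_{p+q}=\{F(q+\cdot)/G(q):F\in\mathcal A_p\}.\tag{4.1}$$
By (A2), one fixed combination of exponentials vanishing at $0$ belongs to every $\mathcal A_p$. Hence
$$\mathcal E(p,h)\le Ch,\qquad p\in\mathcal D,\quad h\le1.\tag{4.2}$$
For $h>0$, let $\mathcal A_p^h$ consist of the functions $h^{-m}F(h^2s,hx)$ with $F\in\mathcal A_p$.

**Lemma 4.1.** *The set $\mathcal R$ is open and $\mathcal D\setminus\mathcal R$ is a null set. The integer $m$ is finite, positive, and independent of $p\in\mathcal R$. For $p$ near any $p_0\in\mathcal R$ and $h\ge0$,*
$$\mathcal A^h_p=B^h_{p,0}+\operatorname{span}\{B^h_{p,1},\dots,B^h_{p,d}\}.\tag{4.3}$$
*Here $B^0_{p,0},\dots,B^0_{p,d}$ are linearly independent homogeneous polynomials, the first of degree $m$, and $B^h_{p,i}\to B^0_{p_0,i}$ locally uniformly as $(p,h)\to(p_0,0)$.*

**Proof.** Identify $\mathcal V_p$ and $\mathcal V^+_p$ with $\mathbb R^d$ and $\mathbb R^{d+1}$. In either space, the functions of order at least $j$ form the kernel of a matrix that is analytic in $p$. At any fixed point, these kernels decrease to $\{0\}$, by (A1) and (A3). They therefore vanish there for some $j=j^*$.

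Regularity thus means that the finitely many matrices with $j\le j^*$ have maximal rank. This holds on an open set whose complement lies in the zero set of a nonzero analytic function. The set $\mathcal A_p$ contains a function of order at least $j$ exactly when the two kernels have different dimensions. So $m$ is finite and constant on $\mathcal R$, and $m\ge1$ by (A2).

Near $p_0$, the kernels have constant dimension and hence vary continuously. Choose a continuously varying basis $B_{p,1},\dots,B_{p,d}$ of $\mathcal V_p$ and integers $j_i$ such that, for every $j$, the $B_{p,i}$ with $j_i\ge j$ span the functions of order at least $j$. Also choose $B_{p,0}\in\mathcal A_p$ of order $j_0=m$, continuously in $p$. By maximality of $m$, the enlarged basis has the same property in $\mathcal V_p^+$.

Its leading parts are linearly independent. Indeed, a relation among those of degree $j$ would give a function of order greater than $j$ outside the span of the $B_{p,i}$ with $j_i>j$. Moreover, every leading part of an element of $\mathcal V_p$ is a combination of the $(B_{p,i})_\downarrow$ with $i\ge1$. Set
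$$B^h_{p,i}(s,x)=h^{-j_i}B_{p,i}(h^2s,hx),\qquad B^0_{p,i}=(B_{p,i})_\downarrow .$$
Then (4.3) holds, and the convergence follows from Taylor's theorem. $\square$

Let $\tau(R)=\inf\{s\ge0:\|(s,W_s)\|\ge R\}\le R^2$ and $Q_R=[0,R^2]\times\{|x|\le R\}$. Define
$$\kappa^h_R(p)=\inf\{\mathcal C(F,\tau):F\in\mathcal A_p^h,\ \tau\le\tau(R)\}.$$
With $\epsilon=h^{2m+2}>0$, Brownian scaling gives
$$\epsilon+\frac\gamma2\,\mathbb E\int_0^\tau|F(s,W_s)|^2ds\ \ge\ \kappa_R^h(p)\,\epsilon^a\,\mathbb E\tau,\qquad F\in\mathcal A_p,\quad\tau\le\tau(Rh).\tag{4.4}$$

The next lemma shows that no stopping rule can exploit the zeros of a very large exposure error.

**Lemma 4.2.** *Suppose $b_n\to\infty$ and $F_n/b_n$ converges uniformly on $Q_R$ to a nonzero polynomial. Then $\mathcal C(F_n,\tau_n)\to\infty$ for any stopping times $\tau_n\le\tau(R)$ with $\mathbb E\tau_n>0$.*

**Proof.** Otherwise, along a subsequence, $\mathbb E\tau_n\ge1/C$ and $\mathbb E\int_0^{\tau_n}|F_n|^2ds\le C$. For every $A>0$,
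$$\mathbb E\tau_n\le \frac C{A^2}+\mathbb E\int_0^{\tau(R)}1_{\{|F_n(s,W_s)|\le A\}}ds .$$
The zero set of the polynomial is null, so $|F_n|\to\infty$ almost everywhere on $Q_R$. The last term therefore tends to zero. A large $A$ gives a contradiction. $\square$

**Lemma 4.3.** *For each $R>0$, the function $\kappa^0_R$ is continuous on $\mathcal R$, and $\kappa^h_R\to\kappa_R^0$ locally uniformly on $\mathcal R$ as $h\to0$.*

**Proof.** It suffices to show $\kappa_R^{h_n}(p_n)\to\kappa^0_R(p_0)$ whenever $(p_n,h_n)\to(p_0,0)$, with $h_n\ge0$ and $p_0\in\mathcal R$. Keeping the stopping time and the coefficients in (4.3) fixed gives $\limsup\kappa_R^{h_n}(p_n)\le\kappa_R^0(p_0)$.

Conversely, take $F_n\in\mathcal A_{p_n}^{h_n}$ and $\tau_n\le\tau(R)$ that are optimal up to $1/n$. Their costs are bounded. By Lemma 4.2 and the independence of the $B^0_{p_0,i}$, the coefficients of $F_n$ in (4.3) are bounded. Every subsequence thus has a further subsequence along which $F_n\to P\in\mathcal A^0_{p_0}$ uniformly on $Q_R$. Since $\mathbb E\tau_n\ge 1/C$,
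$$\mathcal C(F_n,\tau_n)=\mathcal C(P,\tau_n)+o(1)\ge\kappa_R^0(p_0)+o(1).\qquad\square$$

**Proposition 4.4.** *On $\mathcal R$,*
$$\kappa_R^0-(k+1)R^{-2}\le\kappa\le\kappa^0_R.\tag{4.5}$$
*Moreover, $\kappa$ is continuous there and $0<\kappa\le C(1+\Lambda)^{2/(m+1)}$.*

**Proof.** *Step 1: $\mathcal A_p^0$ is translation invariant.* Take $P\in\mathcal A_p^0$ and $q=(s,x)$, and put $q_h=(h^2s,hx)$. Let $F_h\in\mathcal A^h_p$ have the same coefficients as $P$ in (4.3). By (4.1), $F_h(q+\cdot)/G(q_h)$ belongs to $\mathcal A^h_{p+q_h}$. It converges locally uniformly to $P(q+\cdot)$. Its coefficients converge as well, by the independence in Lemma 4.1. Hence $P(q+\cdot)\in\mathcal A^0_p$.

*Step 2: Proof of (4.5).* The second inequality is clear. Given $P\in\mathcal A_p^0$ and $\tau$, cut $[0,\tau]$ whenever the increment of $(s,W_s)$ since the last cut reaches norm $R$. Each piece except the last has $\Delta s+|\Delta W|^2\ge R^2$. The expected number of pieces is therefore at most $1+(k+1)R^{-2}\mathbb E\tau$. By Step 1, the definition of $\kappa^0_R$ applies conditionally to each piece. Summing gives
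$$1+(k+1)R^{-2}\mathbb E\tau+\frac\gamma2\mathbb E\int_0^\tau|P|^2ds\ge\kappa_R^0(p)\,\mathbb E\tau .$$
This proves (4.5). Continuity of $\kappa$ follows from Lemma 4.3.

*Step 3: Positivity.* The space $\mathcal A_p^0$ is invariant under $P\mapsto R^{-m}P(R^2s,Rx)$. Consequently,
$$R^2\kappa_R^0(p)=\inf\{\mathcal C(R^{m+1}P,\tau):P\in\mathcal A^0_p,\ \tau\le\tau(1)\}.$$
The coefficient of $B^0_{p,0}$ in $R^{m+1}P$ is $R^{m+1}$. Normalizing the coefficient vectors and applying Lemma 4.2 along subsequences shows that $R^2\kappa^0_R(p)\to\infty$ as $R\to\infty$. Now (4.5) gives $\kappa(p)>0$.

*Step 4: The upper bound.* Suppose $\Lambda(p)<\infty$ and put $R=(1+\Lambda(p))^{-1/(m+1)}$. For small $h$, some $F\in\mathcal A^h_p$ satisfies $|F|\le(1+\Lambda(p))R^m=1/R$ on $Q_R$. Then
$$\kappa^h_R(p)\le\mathcal C(F,\tau(R))\le\frac{1+\gamma/2}{R^2\,\mathbb E\tau(1)}.$$
Let $h\to0$ and use (4.5). $\square$

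### 4.2 A Priori Estimates

For an admissible strategy, and as long as $Z>0$, put
$$\xi_t=\frac{f_{\varphi_t}(t,W_t)}{Z_t}-\pi,\qquad\chi_t=\frac{c_t}{Z_t},\qquad Y_t=v_0e^{-\beta t}Z_t^{1-\gamma},\qquad N_t=\log\frac{Z_t}{Z^0_t}.$$
In problem (C), let $\ell(\chi)=\chi-\bar c-\bar c^{\,\gamma}(U(\chi)-U(\bar c))$. This convex function has a nondegenerate minimum $0$ at $\bar c$. Hence
$$|\chi-\bar c|\le C\big(\ell(\chi)^{1/2}+\ell(\chi)\big).\tag{4.6}$$
In problem (T), read $\ell$ and all terms $U(c_t)$ as zero.

Between trades, Itô's formula and the frictionless dynamic programming equation give
$$dV(t,Z_t)+e^{-\beta t}U(c_t)dt=-Y_t\Big(\frac\gamma2|\xi_t|^2+\ell(\chi_t)\Big)dt+Y_t(\pi+\xi_t)\cdot dW_t.\tag{4.7}$$
By concavity, a trade lowers $V$ by at least $Y_{t-}\lambda/Z_{t-}$. Accordingly, define
$$L_t=\int_0^t\Big(\frac\gamma2|\xi_s|^2+\ell(\chi_s)\Big)ds+\sum_{\tau_n\le t}\frac\lambda{Z_{\tau_n-}},\qquad L_{0-}=0.$$
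Fix a finite $\bar t\le T$, a radius $\bar w>0$, and $\eta\in(0,1)$. Set
$$\tau^*=\bar t\wedge\inf\{t:|W_t|\ge\bar w\},\qquad\bar\tau=\tau^*\wedge\inf\{t:|N_t|\ge\eta\text{ or }L_t\ge1\}.$$
In this subsection and the next, constants do not depend on $\eta$, $R$, or $\lambda$.

**Lemma 4.5.** *Consider admissible strategies, with arbitrary initial holdings, such that $v(z)-J=O(\lambda^a)$ along a sequence $\lambda\to0$. For small $\lambda$,*
$$v(z)-J\ge\mathbb E\int_{[0,\bar\tau]}Y_{t-}\,dL_t,\tag{4.8}$$
*and, for stopping times $\tau\le\tau'\le\bar\tau$,*
$$\mathbb E\Big[\sup_{\tau\le t\le\tau'}|N_t-N_\tau|^2\,\Big|\,\mathcal F_\tau\Big]\le C\,\mathbb E[L_{\tau'}-L_\tau\mid\mathcal F_\tau].\tag{4.9}$$
*Moreover, $\mathbb P(\bar\tau<\tau^*)\to0$, and $\sup_{t\le\bar t}|N_t|\to0$ in probability.*

**Proof.** Before $\bar\tau$, wealth lies in a fixed compact subset of $(0,\infty)$. Since $J>-\infty$, the process $L$ is finite there and is continuous between trades. The jumps of $N$ and $L$ are $O(\lambda)$. Thus $|N|\le2\eta$ and $L\le2$ on $[0,\bar\tau]$ for small $\lambda$. In particular, the stochastic integral in (4.7), stopped at $\bar\tau$, is a martingale.

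After $\bar\tau$, the strategy satisfies the frictionless budget constraint. Its conditional remaining utility is therefore at most $V(\bar\tau,Z_{\bar\tau})$. Integrating (4.7) now yields (4.8).

Between trades,
$$dN_t=\xi_t\cdot dW_t+\big(\xi_t\cdot(\theta-\pi)-\tfrac12|\xi_t|^2-(\chi_t-\bar c)\big)dt,$$
while $|\Delta N|\le2\Delta L$ at trades. Put $A=L_{\tau'}-L_\tau\le2$. By (4.6) and the Cauchy–Schwarz inequality, the drift and jumps of $N$ on $(\tau,\tau']$ have total variation at most $C(\sqrt A+A)\le C\sqrt A$. The martingale part has quadratic variation at most $CA$. Doob's inequality gives (4.9).

Finally, (4.8) implies $\mathbb EL_{\bar\tau}=O(\lambda^a)$. With (4.9) and $N_0=O(\lambda)$, we get $\mathbb E\sup_{t\le\bar\tau}N_t^2=O(\lambda^a)$. Hence $\mathbb P(\bar\tau<\tau^*)\to0$. The last claim follows because $\bar w$ is arbitrary. $\square$

### 4.3 Lower Bound for the Loss

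**Proposition 4.6.** *For strategies as in Lemma 4.5, $\liminf\lambda^{-a}(v(z)-J)\ge u(z)$.*

**Proof.** Fix $R\ge1$ and a continuous function $\phi$, compactly supported in $\mathcal R$, with $0\le\phi\le\kappa$. All estimates below are for sufficiently small $\lambda$.

*Step 1: Subdivision.* Set $t_0=0$. If $t_n<\bar\tau$, put
$$p_n=(t_n,W_{t_n}),\qquad\epsilon_n=\lambda/Z_{t_n},\qquad h_n=\epsilon_n^{1/(2m+2)}.$$
Let $t_{n+1}$ be the earliest of three times: the next trade strictly after $t_n$, the first time $t>t_n$ with $\|(t,W_t)-p_n\|=Rh_n$, and $\bar\tau$. The subdivision reaches $\bar\tau$ after finitely many steps, and $h_n\to0$ uniformly as $\lambda\to0$. Write $\mathbb E_n$ for expectation given $\mathcal F_{t_n}$, and $\Delta_n$ for increments over $(t_n,t_{n+1}]$.

The function $F_n=f_{\varphi_{t_n}}(p_n+\cdot)/Z_{t_n}-g$ belongs to $\mathcal A_{p_n}$. Put $q_t=(t,W_t)-p_n$. By (4.4), Lemma 4.3, and $\kappa_R^0\ge\kappa$,
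$$(\phi(p_n)-\eta)\,\epsilon_n^a\,\mathbb E_n\Delta_nt\le\epsilon_n+\frac\gamma2\mathbb E_n\int_{t_n}^{t_{n+1}}|F_n(q_t)|^2dt.\tag{4.10}$$
Outside the support of $\phi$, this is trivial. No bound on the holdings is needed.

*Step 2: The displacement term.* For $t_n\le t<t_{n+1}$, we have $Z_t=Z_{t_n}G(q_t)e^{N_t-N_{t_n}}$. Therefore
$$F_n(q_t)=G(q_t)\big(e^{N_t-N_{t_n}}\xi_t+(e^{N_t-N_{t_n}}-1)\pi\big).$$
Here $G(q_t)=1+o(1)$ and $|N_t-N_{t_n}|\le2\eta$, so
$$|F_n(q_t)|^2\le(1+C\eta)|\xi_t|^2+C\eta^{-1}|N_t-N_{t_n}|^2 .$$
Using $\Delta_nt\le R^2h_n^2\to0$ and (4.9), we obtain
$$\frac\gamma2\mathbb E_n\int_{t_n}^{t_{n+1}}|F_n(q_t)|^2dt\le(1+C\eta)\,\mathbb E_n\int_{t_n}^{t_{n+1}}\frac\gamma2|\xi_t|^2dt+\eta\,\mathbb E_n\Delta_nL.\tag{4.11}$$

*Step 3: The fee term.* Note that $\epsilon_n=\epsilon_n^ah_n^2$. Considering the three ways in which a piece can end gives
$$\epsilon_n\le(1+C\eta)(L_{t_{n+1}}-L_{t_{n+1}-})+\frac{\epsilon_n^a}{R^2}\big(\Delta_nt+|\Delta_nW|^2\big)+\epsilon_n1_{\{t_{n+1}=\bar\tau\}}.$$
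Take conditional expectations and combine with (4.10) and (4.11):
$$\Big(\phi(p_n)-\eta-\frac{k+1}{R^2}\Big)\epsilon_n^a\,\mathbb E_n\Delta_nt\le(1+C\eta)\,\mathbb E_n\Delta_nL+\epsilon_n\mathbb E_n1_{\{t_{n+1}=\bar\tau\}}.\tag{4.12}$$

*Step 4: Summation.* Multiply (4.12) by $Y_{t_n}1_{\{t_n<\bar\tau\}}$, sum over $n$, and take expectations. On each piece, $Y_{t_n}\le(1+C\eta)Y_{t-}$. By (4.8), the right-hand side is at most $(1+C\eta)(v(z)-J)+C\lambda$.

On the left-hand side, for $t_n\le t<t_{n+1}$,
$$Y_{t_n}\epsilon_n^a=(1+O(\eta))\,\lambda^av_0e^{-\beta t}(Z^0_t)^{1-\gamma-a},\qquad\phi(p_n)=\phi(t,W_t)+o(1).$$
Since $Z^0$ and $1/Z^0$ are bounded up to $\tau^*$, and $\mathbb P(\bar\tau<\tau^*)\to0$, it follows that
$$(1+C\eta)\liminf\frac{v(z)-J}{\lambda^a}\ge v_0\,\mathbb E\int_0^{\tau^*}e^{-\beta t}(Z_t^0)^{1-\gamma-a}\phi(t,W_t)\,dt-C(\eta+R^{-2}).$$
Let $\eta\to0$ and $R\to\infty$. Then let $\phi\uparrow\kappa$, $\bar w\uparrow\infty$, and $\bar t\uparrow T$, and use monotone convergence. $\square$

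### 4.4 Construction of the Almost Optimal Policy

Fix $\eta\in(0,1)$ and a compact set $\mathcal K\subset\mathcal R$. Put
$$\psi=\kappa+2\eta+C_0(1+\Lambda)^{2/(m+1)}1_{\mathcal D\setminus\mathcal K}.$$
The constant $C_0$, chosen in the next proof, does not depend on $\eta$ or $\mathcal K$. From now on, other constants may depend on both.

**Lemma 4.7.** *There are $R\ge1$ and $\epsilon_0>0$ with the following property. Let $p=(t,w)\in\mathcal D$ with $t<T$, let $0<\epsilon\le\epsilon_0$, and put $h=\epsilon^{1/(2m+2)}$. One can choose, measurably in $(p,\epsilon)$, a number $\rho\in[\epsilon^{1/4}/C,h]$, a function $F\in\mathcal A_p$, and a stopping time $\tau\le\tau(R\rho)$ with $\mathbb E\tau\ge\rho^2/C$, such that for all $s\le\tau$,*
$$|F(s,W_s)|\le C\frac{\sqrt\epsilon}\rho,\qquad\frac{\epsilon+\frac\gamma2\mathbb E\int_0^\tau|F(s',W_{s'})|^2ds'}{\mathbb E\tau}\le\epsilon^a\,\psi\big(p+(s,W_s)\big).\tag{4.13}$$

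**Proof.** Let $\mathcal K'\subset\mathcal R$ be a compact neighborhood of $\mathcal K$.

*Case 1: $p\in\mathcal K'$.* For each $p_0\in\mathcal K'$, (4.5) provides $R$, $P\in\mathcal A^0_{p_0}$, and $\hat\tau\le\tau(R)$ with $\mathcal C(P,\hat\tau)<\kappa(p_0)+\eta$. Keep the coefficients of $P$ in (4.3) fixed. For $(p,h)$ near $(p_0,0)$, this gives $\hat F\in\mathcal A_p^h$, uniformly bounded on $Q_R$, with $\mathcal C(\hat F,\hat\tau)<\kappa(p)+\eta$.

Cover $\mathcal K'$ by finitely many of these neighborhoods, and use the first one containing $p$. Take $\rho=h$ and $F(s,x)=h^m\hat F(s/h^2,x/h)$. Let $\tau$ be $h^2$ times the rule $\hat\tau$ applied to $(W_{h^2s}/h)_{s\ge0}$. For small $\epsilon_0$, (4.13) follows from scaling and the uniform continuity of $\kappa$ near $\mathcal K'$.

*Case 2: $p\notin\mathcal K'$.* Let $\rho$ be the largest of $h,h/2,h/4,\dots$ with $\rho\,\mathcal E(p,\rho)<\sqrt\epsilon$. By (4.2) and $h\ge\epsilon^{1/4}$, it exists and satisfies $\rho\ge\epsilon^{1/4}/C$. Enumerate the positions with rational holdings, and take the first whose error $F$ satisfies $|F|\le\sqrt\epsilon/\rho$ on $Q_\rho$. Set $\tau=\tau(\rho)$. The ratio in (4.13) is then at most
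$$\frac{1+\gamma/2}{\mathbb E\tau(1)}\cdot\frac{\epsilon}{\rho^2}.$$

Let $p'\in p+Q_\rho$. For small $\epsilon_0$, this point lies in $\mathcal D\setminus\mathcal K$. If $\rho=h$, then $\epsilon/\rho^2=\epsilon^a$. If $\rho<h$, maximality of $\rho$ and (4.1) give
$$\sqrt\epsilon\le2\rho\,\mathcal E(p,2\rho)\le4\rho\,\mathcal E(p',3\rho)\le4\cdot3^m\rho^{m+1}\Lambda(p').$$
In both cases, $\epsilon/\rho^2\le16\,\epsilon^a(1+\Lambda(p'))^{2/(m+1)}$. So $C_0=16(1+\gamma/2)/\mathbb E\tau(1)$ works. $\square$

**The policy.** Assume $\lambda\le\epsilon_0z$, and set $\tau_0=0$. At time $\tau_n<T$, let $p=(\tau_n,W_{\tau_n})$ and $\epsilon=\lambda/Z_{\tau_n-}$.

If $\epsilon>\epsilon_0$, close all risky positions and never trade again. In problem (C), consume the interest from then on.

Otherwise, take $(\rho,F,\tau)$ from Lemma 4.7. Pay the fee, and buy the position with $f_\varphi(p+\cdot)=Z_{\tau_n}(F+g)$. Consume at the rate $\bar cZ_t$. With $\tilde W_s=W_{\tau_n+s}-W_{\tau_n}$, equation (2.1) gives
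$$Z_{\tau_n+s}=Z_{\tau_n}\big(G(s,\tilde W_s)+D_s\big),\qquad dD_s=(r-\bar c)D_s\,ds+F(s,\tilde W_s)\cdot(d\tilde W_s+\theta\,ds),$$
where $D_0=0$. Apply the rule $\tau$ to $\tilde W$, and set
$$\tau_{n+1}=\tau_n+\varsigma,\qquad\varsigma=\tau\wedge\inf\big\{s:|D_s|\ge\sqrt{\epsilon/\rho}\big\}.$$
Blumenthal's zero–one law shows that $\varsigma>0$.

Let $n^*\le\infty$ be the first index at which $\tau_n\ge T$ or liquidation occurs. Put $\zeta=\tau_{n^*}$, with $\tau_\infty=\lim_n\tau_n$. For the estimates in problem (T), we let the last cycle run to its end. This is before $T'$ if $\epsilon_0$ is small.

**Lemma 4.8.** *Fix finitely many pairs $(\beta',b)$ with $\omega(\beta',b)>0$. If $\epsilon_0$ is small enough, the policy is admissible, and for each of these pairs*
$$\mathbb E\big[e^{-\beta'\zeta}Z_{\zeta-}^b1_{\{n^*<\infty\}}\big]+\frac{\omega(\beta',b)}2\,\mathbb E\int_0^\zeta e^{-\beta't}Z_t^b\,dt\le z^b.\tag{4.14}$$
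*Moreover,*
$$v(z)-J\le(1+\eta)\,\lambda^av_0\,\mathbb E\int_0^\zeta e^{-\beta t}Z_t^{1-\gamma-a}\psi(t,W_t)\,dt+C\lambda.\tag{4.15}$$

**Proof.** We may add to the given pairs the finitely many used below. In this proof, $o(1)$ tends to zero as $\epsilon_0\to0$, uniformly over cycles, and $\mathbb E_n$ denotes expectation given $\mathcal F_{\tau_n}$.

*Step 1: One cycle.* By (4.13) and Doob's inequality, $\mathbb E_n\sup_{s\le\tau}D_s^2\le C\epsilon$. The conditional probability of $\{\varsigma<\tau\}$ is therefore at most $C\rho$. Since $\tau\le R^2\rho^2$ and $\mathbb E_n\tau\ge\rho^2/C\ge\sqrt\epsilon/C$,
$$\mathbb E_n\varsigma=(1+o(1))\,\mathbb E_n\tau,\qquad\epsilon=o(1)\,\mathbb E_n\varsigma.\tag{4.16}$$
During the cycle, $Z_t=(1+o(1))Z_{\tau_n-}$ and $\xi=(F-\pi D)/(G+D)$. Because $|D|\le\sqrt\rho\cdot\sqrt\epsilon/\rho$,
$$|\xi|^2\le|F|^2+o(1)\,\epsilon/\rho^2,\qquad\xi=o(1).\tag{4.17}$$

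*Step 2: Moments and admissibility.* During a cycle, $e^{-\beta't}Z_t^b$ has relative drift $-\omega(\beta',b)+o(1)$. The fee multiplies it by $1+O(\epsilon)$, which is negligible by (4.16). Thus
$$\mathbb E_n\Big[e^{-\beta'\tau_{n+1}}Z^b_{\tau_{n+1}-}+\frac{\omega(\beta',b)}2\int_{\tau_n}^{\tau_{n+1}}e^{-\beta't}Z_t^bdt\Big]\le e^{-\beta'\tau_n}Z^b_{\tau_n-}.$$
Summation and Fatou's lemma give (4.14).

By (4.16), we also have $\lambda e^{-\beta'\tau_n}\le\mathbb E_n\int_{\tau_n}^{\tau_{n+1}}e^{-\beta't}Z_t\,dt$. Applying (4.14) with $b=1$ and large $\beta'$ shows that $\mathbb E\sum_{n<n^*}e^{-\beta'\tau_n}<\infty$. Hence trades do not accumulate. Until liquidation, $Z\ge\lambda/(2\epsilon_0)\ge2\lambda$. The policy is therefore admissible.

*Step 3: Loss in the cycles.* The fee at $\tau_n$ lowers $V$ by $(1+o(1))Y_{\tau_n}\epsilon$. By (4.17), this amount and the drift in (4.7) together have conditional expectation at most
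$$(1+o(1))\,Y_{\tau_n}\Big(\epsilon+\frac\gamma2\mathbb E_n\int_0^\tau|F(s,\tilde W_s)|^2ds\Big).$$
By (4.13) and (4.16), this is at most
$$(1+\eta)\,\lambda^a\,\mathbb E_n\int_{\tau_n}^{\tau_{n+1}}Y_tZ_t^{-a}\psi(t,W_t)\,dt .$$
These terms sum to the first term on the right of (4.15).

*Step 4: Loss at liquidation.* At liquidation, $2\lambda\le Z_{\zeta-}<\lambda/\epsilon_0$. By homotheticity, the remaining utility falls short of $V(\zeta,Z_{\zeta-})$ by at most
$$Ce^{-\beta\zeta}Z_{\zeta-}^{1-\gamma}\le C\epsilon_0^{-1}\lambda\,e^{-\beta\zeta}Z_{\zeta-}^{-\gamma}.$$
This also holds for $\gamma=1$. By (2.2), $\omega(\beta,-\gamma)=r>0$, so (4.14) bounds the expected shortfall by $C\lambda$.

*Step 5: Integration.* The stochastic integral in (4.7), stopped at $\zeta\wedge T$, is a martingale on bounded intervals. This follows from (4.14) with $b=2(1-\gamma)$ and large $\beta'$. In problem (T), Steps 3 and 4 now give (4.15).

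In problem (C), $\omega(\beta,1-\gamma)=\bar c>0$. So (4.14) applies to $(\beta,1-\gamma\pm\delta)$ for some $\delta>0$, and gives
$$\mathbb E\int_0^\zeta\big(e^{-\beta t}|U(c_t)|+|V(t,Z_t)|\big)dt<\infty .$$
In particular, $\mathbb E[|V(t,Z_t)|1_{\{t<\zeta\}}]\to0$ along a sequence $t\to\infty$. Integrate (4.7) up to $t\wedge\zeta$ and pass to the limit along this sequence. Together with Steps 3 and 4, this proves (4.15). $\square$

### 4.5 Proof of the Main Results

**Proof of Theorem 2.5.** Put
$$\Xi^\lambda_t=e^{-\beta t}Z_t^{1-\gamma-a}1_{\{t<\zeta\}},\qquad \Xi_t^0=e^{-\beta t}(Z^0_t)^{1-\gamma-a}1_{\{t<T\}}.$$
All norms below refer to $d\mathbb P\times dt$.

In problem (T), Assumption 2.3 and Proposition 4.4 give $\psi(t,W_t)\in L^{1+\delta}$ on $[0,T']$ for some $\delta>0$. By (4.14) with large $\beta'$, we may take $\Xi^\lambda$ bounded in $L^{2(1+\delta)/\delta}$. Hölder's inequality makes $\Xi^\lambda\psi$ uniformly integrable.

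In problem (C), $\psi$ is bounded. By (4.14), $\Xi^\lambda$ is bounded in $L^2$ on bounded time intervals. Since $\omega_a>0$, the same estimate bounds $e^{\omega_at/2}\Xi_t^\lambda$ in $L^1$ on $[0,\infty)$. This gives uniform integrability and uniformly small tails in time.

In both problems, (4.15) shows that $v(z)-J=O(\lambda^a)$. By Lemma 4.5, $Z/Z^0\to1$ in probability, uniformly on bounded subintervals of $[0,T]$. It follows that $\zeta\to T$ in probability, and that $\Xi^\lambda\to\Xi^0$ locally in measure. Therefore
$$\limsup_{\lambda\to0}\frac{v(z)-J}{\lambda^a}\le(1+\eta)\,v_0\,\mathbb E\int_0^T\Xi^0_t\,\psi(t,W_t)\,dt<\infty .$$
In particular, $u(z)<\infty$. As $\mathcal K\uparrow\mathcal R$ and $\eta\to0$, the right-hand side tends to $u(z)$ by dominated convergence, because $\mathcal D\setminus\mathcal R$ is null and $C_0$ is fixed. $\square$

**Proof of Theorem 2.4.** Lemma 4.1 and Proposition 4.4 give $u(z)>0$. Take any sequence $\lambda\to0$ and any initial holdings along which $\lambda^{-a}(v-v^\lambda)$ stays bounded. Applying Proposition 4.6 to strategies within $\lambda$ of the optimum proves (2.5), uniformly in the holdings. Under Assumption 2.3, Theorem 2.5 gives the reverse bound. It is also uniform, because the policy trades at time zero. $\square$

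## Appendix: Explicit Cases

Let $\mathscr L=\partial_t+\frac12\Delta-\theta\cdot\nabla-r$. The price of a security without dividends solves $\mathscr LS=0$, and so does its exposure. On the other hand, $\mathscr Lg=-\bar cg$. In a market without dividends, therefore,
$$\mathscr LF=\bar c\,g,\qquad F\in\mathcal A_p.\tag{A.1}$$

If $\mathscr LF=0$, each time derivative can be replaced by at most two space derivatives. The order of $F$ is then the order of $F(0,\cdot)$ at $0$. Taking the terms of lowest degree also gives $(\partial_s+\frac12\Delta)F_\downarrow=0$. For $k=1$, this makes $F_\downarrow$ a multiple of a heat polynomial.

**Proof of Corollary 2.7.** The space $\mathcal V$ is translation invariant, so $\mathcal A_p$ does not depend on $p$. Hence all interior points are regular, $\kappa$ is constant there, and $\Lambda$ is bounded. The formula for $u$ follows from (2.2). Elements of $\mathcal A_p$ satisfy
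$$F(0,x)=\nabla_x\Big(\sum_iy_ie^{\sigma^i\cdot x}-e^{\pi\cdot x}\Big).\tag{A.2}$$

(i) By (A.1), $\mathscr LF(0)=\bar c\pi\ne0$, so $m\le2$. Order two requires $F(0)=0$ and $D_xF(0)=0$, which is (2.7).

(ii) Now $\mathscr LF=0$, and the criterion follows by expanding (A.2). The polynomials in question form a space of dimension $n_j=\binom{k+j}k-1$. Point evaluations span its dual, and evaluation at $\pi$ is nonzero. If $n_j\le d$, evaluations at some choice of the $\sigma^i$ span the dual. If $n_j>d$, evaluations at $\pi$ and at some choice of the $\sigma^i$ are independent. Each property is the nonvanishing of a polynomial minor, so it then holds for almost every choice.

(iii) The exposures are multiples of $e^{\nu^is+\sigma^ix}$, and $(\sigma^i,\delta^i)\mapsto(\sigma^i,\nu^i)$ is a diffeomorphism. Apply the argument in (ii) to the span of the monomials $\nu^l\sigma^{l'}$ with $2l+l'<j$. Its dimension is $\lfloor(j+1)^2/4\rfloor$. $\square$

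**Proof of Proposition 2.8.** Dividing (2.8) by $\mathfrak r$ shows that it has exactly one positive solution. The space $\mathcal A_p^0$ consists of the functions $\Gamma x+b$, where $\Gamma\ne0$ ranges over the matrices in the statement and $b$ over a linear subspace.

Fix $\Gamma$, and put $M=\frac18\big((\mathfrak r^2I+8\gamma\Gamma^\top\Gamma)^{1/2}-\mathfrak rI\big)$. Then
$$4M^2+\mathfrak rM=\tfrac\gamma2\Gamma^\top\Gamma,\qquad\mathfrak r=2\operatorname{Tr}M .$$
Up to normalization, this is the Riccati equation of [1, 3, 10]. As in [1, 3], let $\Phi(x)=(1-x^\top Mx)_+^2$. Then
$$\tfrac12\Delta\Phi\le\tfrac\gamma2|\Gamma x|^2-\mathfrak r\quad\text{almost everywhere,}$$
with equality on $\{x^\top Mx<1\}$.

The gradient of $\Phi$ is bounded and Lipschitz, and $0\le\Phi\le1$. Itô's formula thus gives $\mathcal C(\Gamma(x+x_0),\tau)\ge\mathfrak r$ for all $x_0$ and $\tau$. A component of $b$ orthogonal to the range of $\Gamma$ only increases the cost. Equality holds for $b=0$ and the exit time from $\{x^\top Mx<1\}$, which has finite mean because $M\ne0$. $\square$

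**Proof of Corollary 2.9.** By (A.1), $\mathscr LF(0)\neq0$ for every $F\in\mathcal A_p$. So $m\le2$, and (2.5) gives the first claim.

If $\pi=\sigma^1$, holding the first stock gives the error $(e^{\bar cs}-1)g$. Thus $m=2$ and $\mathcal A_p^0=\bar c\pi s+\mathbb R^k$. For each $P$ in this space,
$$\int_0^\tau|P|^2ds\ge\bar c^2|\pi|^2\tau^3/12.$$
Equality holds for a deterministic $\tau=l$ and $P=\bar c\pi(s-l/2)$. By Jensen's inequality,
$$\kappa=\min_{l>0}\Big(\frac1l+\frac{\gamma\bar c^2|\pi|^2l^2}{24}\Big)=\frac32\Big(\frac{\gamma\bar c^2|\pi|^2}{12}\Big)^{1/3}.\qquad\square$$

**Proof of Corollary 2.10.** Take $T'\in(T,T^*)$. The exposures are $\sigma S$ and $\sigma S\,\mathcal N(d_i)$, where $\mathcal N$ is the normal distribution function. So (A1) and (A2) hold.

*Step 1: The corrector problem.* Every $F\in\mathcal A_p$ has the form $F(0,x)=e^{\sigma x}\Psi(x)$, with
$$\Psi(x)=y_0+\sum_{i=1}^ny_i\,\mathcal N\big(d_i+x/\sqrt\vartheta\big)-\pi e^{(\pi-\sigma)x}.$$
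With $\tilde y_i=y_i\mathcal N'(d_i)/\sqrt\vartheta$,
$$e^{x^2/(2\vartheta)}\Psi'(x)=\sum_{i=1}^n\tilde y_ie^{-d_ix/\sqrt\vartheta}-\pi(\pi-\sigma)\,\mathbb E\,e^{(\pi-\sigma+X/\sqrt\vartheta)x}.\tag{A.3}$$
The $d_i$ are distinct. Solving a Vandermonde system makes (A.3) of order at least $n$, and we then choose $y_0$ so that $\Psi(0)=0$. Apply $\prod_i(\partial_x+d_i/\sqrt\vartheta)$ to (A.3) at $x=0$. This removes the sum and shows that
$$F(0,x)=-\Gamma_{(n)}x^{n+1}+O(x^{n+2}).$$

For each $t$, $\Gamma_{(n)}$ is a nonzero polynomial in $w$. The weights were uniquely determined, so (A3) holds and $m=n+1$. The same Vandermonde matrix shows that the orders occurring in $\mathcal V_p$ are exactly $0,\dots,n$. At regular points, therefore,
$$\mathcal A^0_p=-\Gamma_{(n)}H_{n+1}+\operatorname{span}\{H_0,\dots,H_n\}.$$
Brownian scaling gives the formula for $\kappa$.

*Step 2: Assumption 2.3.* Put $A=1+|w|$. On $\mathcal D$, both $\vartheta$ and the differences $|d_i-d_j|$, $i\ne j$, are bounded away from zero, and $|d_i|\le CA$. The weights from Step 1 thus satisfy $|\tilde y_i|\le CA^C$.

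For $\|q\|\le1/A$ and $p+q\in\mathcal D$, we have $|d_i(p+q)-d_i(p)|\le C/A$. Hence $\mathcal N'(d_i(p+q))\le C\mathcal N'(d_i(p))$. Together with $F(0)=0$, this bounds $F$ and its derivatives up to order $m$ by $CA^C$ on that set. Taylor's theorem gives $\mathcal E(p,h)\le CA^Ch^m$ for $h\le1/A$.

For $1/A<h\le1$, (4.2) gives $\mathcal E(p,h)\le CA^{m-1}h^m$. So $\Lambda$ grows at most polynomially in $w$, and Assumption 2.3 holds. $\square$
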